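# Optimal Coreset Size for Bounded Monotonic Kernels: Halfspaces, Sigmoid and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Tolochinsky, Jubran and Feldman gave a generic coreset for sums of a bounded monotonic function $f(p\cdot x)$ and a regularizer. Its size is governed by a ratio $b$ between the largest and smallest cost of a point. We determine how far such bounds can be improved, for inputs in $\mathbb R^d$ whose median norm is at most $1$. We prove: (i) For *every* kernel and regularizer, the optimal coreset size is $\Theta(d\,b\log b/\varepsilon^2)$ when $d\ge6$ and $b^{-1/2+\gamma}\le\varepsilon\le\varepsilon_0$, for any fixed $\gamma>0$ and an absolute constant $\varepsilon_0$. The lower bound covers all weighted subsets, however they are chosen. (ii) The same bound holds for relative $(1/b,\varepsilon)$-approximations of halfspaces when $d\ge5$, so no construction beats a random sample by more than a constant factor. (iii) For halfspaces in $\mathbb R^5$, the optimal size is $\Theta(b\,\varepsilon^{-2}\log(2+b\varepsilon^2))$ down to $\varepsilon=b^{-1/2}$, and this threshold is sharp. (iv) For the sigmoid with regularizer $\|x\|^2/k$, the bound in (i) is $\Theta(dk/(\varepsilon^2\log k))$.

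## 1 Introduction

A common way to learn from a large data set is to train on a small weighted subset that preserves the loss of every model. Most general constructions of such subsets use random sampling.

**The price of sampling.** The resulting size bounds multiply three factors:

**(i) Dimension.** The number $d$ of model parameters.

**(ii) Rare events.** A factor $b\log b$, when a $1/b$ fraction of the points can dominate the loss.

**(iii) Accuracy.** A factor $\varepsilon^{-2}$ for relative error $\varepsilon$.

**Can a careful choice do better?** Sometimes it can. For halfspaces, discrepancy methods lower the exponent of $1/\varepsilon$ in every fixed dimension when $b$ is constant. In two and three dimensions they do so while keeping the size nearly linear in $b$ [9]. We show that from dimension five on, the whole product can be necessary.

### 1.1 Coresets for monotonic kernels

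Following Tolochinsky, Jubran and Feldman [1], we consider costs of the form
$$\operatorname{cost}(p,x)=f(p\cdot x)+g(\|x\|)/k,\qquad p,x\in\mathbb R^d .$$
Here $f$ is positive and non-decreasing, $M=\sup f$ is finite, $g\ge0$ and $k>0$.

Without regularization, some inputs cannot be compressed at all if $\inf f=0$ [1, Theorem 4]. On the positive side, [1, Theorem 8] gives coresets of $n$ input points that have size
$$O\!\left(\frac{t}{\varepsilon^2}\Big(d_{VC}\log t+\log\frac1\delta\Big)\right),\qquad t=\Big(1+\frac{M}{f(0)}b_{\max}\Big)\ln n. \tag{1}$$
In (1), $d_{VC}$ is the VC-dimension and $\delta$ is the failure probability. The number $b_{\max}$ bounds the ratio between the costs of an input point under two queries of equal length.

Our parameter is the *ratio* of the kernel,
$$b=\sup_{z>0}\frac{M+g(z)/k}{f(-z)+g(z)/k}. \tag{2}$$
If the largest input norm is $1$, the best choice of $b_{\max}$ satisfies $b_{\max}\le b\le \frac{M}{f(0)}b_{\max}$. If $g\equiv0$, both equal $\sup f/\inf f$.

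### 1.2 Our contribution

**(i)** We prove that each kernel requires coresets of size $\Theta(d\,b\log b/\varepsilon^2)$ in the worst case, for $d\ge6$ and small $\varepsilon\ge b^{-1/2+\gamma}$; see Theorem 10. For every fixed $C\ge1$, this extends to $\varepsilon\ge b^{-C}$ once $d$ exceeds a threshold of order $C^2$. Thus $t$ in (1) can be replaced by $b$, and in this range no further general improvement is possible.

**(ii)** We prove the same lower bound for relative approximations of halfspaces in every dimension $d\ge5$; see Theorem 8. In particular, the bound $\tilde O(b\,\varepsilon^{-2d/(d+1)})$ known for $d\le3$ fails by a polynomial factor for every $d\ge5$.

**(iii)** In $\mathbb R^5$ we find exactly how the factor $\log b$ disappears as $\varepsilon$ approaches $b^{-1/2}$; see Theorem 11.

**(iv)** We derive the optimal size, with its logarithmic factors, for the regularized sigmoid and clipped logistic losses; see Theorem 12.

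The kernel results concern inputs with at least half of their points in the unit ball. If $g$ is constant, this is no restriction, and the hard inputs can be scaled entirely into the unit ball. For a growing regularizer, our hard inputs do contain long vectors.

### 1.3 Related Work

For standard regularized classification losses and inputs in the unit ball, a uniform sample of size $O(dk\log k/\varepsilon^2)$ suffices [2, 3]. Alishahi, Munteanu, Omlor and Phillips [4] obtained dimension-free bounds under moment assumptions on the norms, including $\tilde O(k/\varepsilon^2)$ for the sigmoid. Their nearly matching lower bounds concern sampling. Lower bounds for arbitrary coresets of the logistic or hinge loss appear in [5, 6, 7].

The sampling bound $O(d\,b\log b/\varepsilon^2)$ for relative approximations is due to Li, Long and Srinivasan [8]. Har-Peled and Sharir [9] improved it for halfspaces in dimensions two and three, in the latter case using a sequence of sets. Their higher-dimensional improvements need restrictions on the parameters. Shallow packings give size $\tilde O(b^{7/6}\varepsilon^{-5/3})$ in $\mathbb R^5$ [10, 11].

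We know of two earlier lower bounds for arbitrary relative approximations of halfspaces. Lower bounds for nets give $\Omega(d\,b\log b)$ for $d\ge4$ [12, 13]. Disjoint copies of Alexander's construction [14] give $\Omega_d(b\,\varepsilon^{-2d/(d+1)})$. For $d=5$ and $\varepsilon=b^{-1/2}$, the larger of the two is $b^{11/6}$, and we obtain the tight value $b^2$. Hoshen and Samotij [15] recently proved the optimal lower bound for nets for lines in the plane. As a statement about nets, it involves no accuracy parameter.

Our proof combines several known devices. Extracting an $\ell_1$-like set of coordinates with the Sauer–Shelah lemma goes back to Elton [16]. Our exponential weights are a Gaussian form of the Riesz products used by Halász [17]. Finite differences of halfspaces are used in [18]. Quadratic lifts appear in [19] and, recently, for weak nets in [20]. Combining blocks to gain a factor $d$ follows [13]. The upper bound in $\mathbb R^5$ adapts the chaining arguments of [21, 10].

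### 1.4 Paper Organization

Section 2 fixes the definitions. Section 3 constructs the hard point set, Section 4 transfers it to kernels, and Section 5 treats two specific losses. The proofs are in Appendices A–C, and Appendix D states the remaining tools that we quote.

## 2 Preliminaries

An input is a finite multiset $P\subset\mathbb R^d$. For $\alpha\in\mathbb R^P$ and a set $H$, write $\alpha(H)=\sum_{p\in P\cap H}\alpha_p$. A weighted subset is a vector $u\in[0,\infty)^P$, and its *size* is the number of its nonzero entries. Subscripts in $O$, $\Omega$ and $\Theta$ list what the constants may depend on.

**Definition 1 (kernel).** A *kernel* is a triple $(f,g,k)$, where $f:\mathbb R\to(0,\infty)$ is bounded, non-decreasing and right-continuous, $g:[0,\infty)\to[0,\infty)$, $k>0$, and the ratio (2) is finite. An input is *median-normalized* if at least half of its points have norm at most $1$.

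**Definition 2 ($\varepsilon$-coreset).** A weighted subset $u$ is an *$\varepsilon$-coreset* if, for all $x\in\mathbb R^d$,
$$\Big|\sum_{p\in P}(1-u_p)\operatorname{cost}(p,x)\Big|\le\varepsilon\sum_{p\in P}\operatorname{cost}(p,x).$$

**Definition 3 ($(b,\varepsilon)$-approximation).** A weighted subset $u$ is a *$(b,\varepsilon)$-approximation* if, for all affine halfspaces $H$,
$$\big|u(H)-|P\cap H|\big|\le\varepsilon\big(|P\cap H|+|P|/b\big).$$

Up to a factor $2$ in $\varepsilon$, this is the relative $(1/b,\varepsilon)$-approximation of [9], with unequal weights allowed.

**Theorem 4 (sampling; [8], [9, Theorem 2.11]).** *Let $b\ge2$ and $\varepsilon,\delta\in(0,1)$. A uniform sample of $O\big(b\varepsilon^{-2}(d\log b+\log(1/\delta))\big)$ points, with equal weights summing to $|P|$, is a $(b,\varepsilon)$-approximation with probability at least $1-\delta$.*

Our lower bounds have an integer parameter $m\ge2$, and $m=2$ is the main case. Put
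$$D=\binom{m+2}{2},\qquad \Psi_m(b,\varepsilon)=\frac{b}{\varepsilon^2}\ln\big(2+b^{m-1}\varepsilon^2\big).$$
We work in the range
$$b^{-(m-1)/2}\le\varepsilon\le\varepsilon_m, \tag{3}$$
where $\varepsilon_m>0$ is a sufficiently small constant that depends only on $m$. This forces $b$ to be large, and in particular $b\ge4$.

## 3 Lower Bounds

The example in [1] isolates each point by a halfspace. For finite $b$, a single point is too light to matter. We instead build a set in which *any* substantial change of the weights is detected by a halfspace that contains few points.

**Detecting every change.** Consider many nearly orthogonal test vectors and a Gaussian vector $w$. Average the test vectors with weights that grow exponentially in their correlation with $w$. A second-moment calculation shows that the average is close to a multiple of $w$. So the tests nearly realize at least half of all sign patterns. A coreset could exploit the missing patterns, so we pass to a subset of the coordinates on which none is missing.

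Fix $\eta=10^{-10}$.

**Lemma 5.** *Let $N\ge20$, $s>0$ and $L\ge1$. Let $a$ be a random vector in a finite set $\mathcal A\subset\mathbb R^N$, all of whose members have $\|a\|_2^2=s$. Let $Z=a\cdot a'$ for an independent copy $a'$. Suppose that*
$$\mathbb E Z^2\le(1+\eta)\frac{s^2}{N},\qquad \Pr\Big[|Z|>\frac{\eta s}{L}\Big]\le\frac{\eta e^{-L}}{N}. \tag{4}$$
*Then there is $I\subseteq[N]$ with $|I|\ge N/4$ such that every $\alpha$ supported on $I$ satisfies*
$$\max_{a\in\mathcal A}|a\cdot\alpha|\ge\frac{\sqrt{sL}}{4000N}\|\alpha\|_1 .$$

The first condition in (4) will give the factor $\varepsilon^{-2}$. The second gives the gain $\sqrt L$, which becomes the logarithm.

**Tests from thin slabs.** For positive integers $q$ and $A$, let
$$K=Aq,\qquad s=q^{m-1},\qquad G=[q]^{m-1}\times\{0,\dots,K-1\}.$$
The grid $G$ consists of $s$ columns of height $K$. A *thin slab* is a set
$$\{(v,y)\in G:\ |y-\xi\cdot v-\beta|<2^{-m-1}\},$$
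where $\xi\in\mathbb R^{m-1}$ and $\beta\in\mathbb R$ are such that no grid point gives equality. A thin slab has at most $s$ points, and the empty set is a thin slab. A suitable signed combination of parallel thin slabs with a random slope satisfies (4).

**Lemma 6.** *There are $c_m>0$ and $C_m\ge1$ with the following property. If $L\ge1$, $q\ge C_mL$ and $A\ge C_me^{3L}$, then there is $I\subseteq G$ with $|I|\ge sK/4$ such that, for every $\alpha\in\mathbb R^I$, some thin slab $S$ satisfies*
$$|\alpha(S)|\ge\frac{c_m}{K}\sqrt{\frac Ls}\,\|\alpha\|_1 .$$

**From slabs to halfspaces.** A slab is defined by one quadratic inequality. It therefore becomes a halfspace when each point is replaced by its $D$ monomials of degree at most two. We place $r$ copies of the lifted set in orthogonal subspaces, so that their errors add up.

**Theorem 7 (hard set).** *Assume (3), and let $r\ge1$ be an integer. There are a set $P\subset\mathbb R^{rD}$ of $n=\Omega_m(r\,\Psi_m(b,\varepsilon))$ points and a finite set $X\subset\mathbb R^{rD}$, with $p\cdot x\neq0$ on $P\times X$, such that the sets $H_x=\{p\in P:p\cdot x>0\}$ satisfy the following.*

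*(a) $|H_x|\le n/b$ for all $x\in X$, and $H_{x_0}=\emptyset$ for some $x_0\in X$.*

*(b) $\max_{x\in X}|\alpha(H_x)|\ge 100\,\varepsilon\|\alpha\|_1/b$ for all $\alpha\in\mathbb R^P$.*

*(c) Some unit vector $e$ has $e\cdot x=1$ for all $x\in X$, and $P$ lies in an affine hyperplane parallel to $e$.*

Applying (b) to $\alpha=\mathbf 1-u$ shows that almost no point of $P$ can be dropped.

**Theorem 8 (halfspaces).** *Assume (3), and let $d\ge D-1$. There is an input in $\mathbb R^d$ whose $(b,\varepsilon)$-approximations all have size $\Omega_m(d\,\Psi_m(b,\varepsilon))$.*

*In particular, for $\gamma>0$, $d\ge5$ and $b^{-1/2+\gamma}\le\varepsilon\le\varepsilon_2$, the optimal worst-case size is $\Theta_\gamma(d\,b\log b/\varepsilon^2)$.*

## 4 Optimal Coresets for Bounded Monotonic Functions

### 4.1 From halfspaces to kernels

The superlevel sets of a monotonic cost are cut out by halfspaces. Integrating over the levels, as in [3], gives the following reduction.

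**Lemma 9.** *A $(b,\varepsilon/3)$-approximation of a median-normalized input is an $\varepsilon$-coreset for every kernel of ratio at most $b$.*

**Intuition behind the converse.** Fix a query length $z$ that nearly attains (2). A linear map moves all the queries of Theorem 7 close to $ze$. Points at $-e$ then have small cost, so we can add enough of them to normalize the median. Finally we stretch the original points until $f$ acts on them like a step function. This works for every shape of $f$.

**Theorem 10 (every kernel).** *Let $(f,g,k)$ be a kernel of ratio $b$. Assume (3), and let $d\ge D$. There is a median-normalized input in $\mathbb R^d$ whose $\varepsilon$-coresets all have size $\Omega_m(d\,\Psi_m(b,\varepsilon))$. Moreover, any data structure that determines the total cost of all queries within a factor $1\pm\varepsilon$ needs that many bits on some median-normalized input.*

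*In particular, for $\gamma>0$, $d\ge6$ and $b^{-1/2+\gamma}\le\varepsilon\le\varepsilon_2$, the optimal worst-case coreset size over median-normalized inputs is*
$$\Theta_\gamma\!\left(\frac{d\,b\log b}{\varepsilon^2}\right),$$
*and a uniform sample attains it with constant probability.*

**Discussion.** The constants do not depend on the kernel. Taking $m=\lceil2C\rceil+2$ gives the same tight order for $b^{-C}\le\varepsilon\le\varepsilon_m$ and $d\ge D$. For $g\equiv0$, the theorem gives the rate at which coresets grow as $\inf f/\sup f$ tends to zero, which is the impossibility case of [1].

### 4.2 The threshold in five dimensions

Some restriction on $\varepsilon$ is necessary. In dimension five, ours is the right one.

**Theorem 11.** *For $b\ge2$ and $\varepsilon\in(0,1)$, every input in $\mathbb R^5$ has a $(b,\varepsilon)$-approximation of size*
$$O\Big(\min\big\{b\,\varepsilon^{-2}\ln(2+b\varepsilon^2),\ b^{7/6}\varepsilon^{-5/3}\big\}\Big).$$
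*For $b^{-1/2}\le\varepsilon\le\varepsilon_2$, the optimal worst-case size is $\Theta(b\,\varepsilon^{-2}\ln(2+b\varepsilon^2))$. This is also the optimal coreset size in $\mathbb R^5$, in the worst case over kernels of ratio $b$ and median-normalized inputs.*

The second bound in the minimum equals $b\varepsilon^{-2}(b\varepsilon^2)^{1/6}$. So even $\Omega(b/\varepsilon^2)$ fails when $b\varepsilon^2\to0$.

## 5 Example Applications: Sigmoid and Clipped Logistic Loss

To apply Theorem 10, it is enough to evaluate the ratio (2).

**Theorem 12.** *Let $\gamma>0$, $d\ge6$ and $g(z)=z^2$. Let $k$ be sufficiently large in terms of $\gamma$, and let $k^{-1/2+\gamma}\le\varepsilon\le\varepsilon_2$. The optimal worst-case coreset size over median-normalized inputs is*
$$\Theta_\gamma\!\Big(\frac{dk}{\varepsilon^2\log k}\Big)\quad\text{for } f(t)=\frac1{1+e^{-t}},$$
*and*
$$\Theta_\gamma\!\Big(\frac{dMk\log(Mk)}{\varepsilon^2\log^2k}\Big)\quad\text{for } f(t)=\min\{\ln(1+e^t),M\},\ M\ge1 .$$

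For the sigmoid, the upper bound saves a factor $\log^2k$ over the $O(dk\log k/\varepsilon^2)$ bound of [3], under a weaker assumption on the norms. The lower bound shows that the dimension-free result of [4] fails if its moment assumption is replaced by a bound on the median.

## 6 Conclusion

For every bounded monotonic kernel, uniform sampling gives coresets of optimal worst-case size over a polynomial range of accuracies, already in dimension six. For halfspaces this happens in dimension five and fails in dimension three. We leave open dimension four, and the optimal size in $\mathbb R^5$ for $\varepsilon\ll b^{-1/2}$.

## Appendix A. The Lower Bound for Halfspaces

### A.1 Proof of Lemma 5

Multiply $a$ by an independent random sign. This preserves (4) and makes $Z$ symmetric. Put $\lambda=\sqrt{L/s}$ and $\tau=\lambda s/N=\sqrt{sL}/N$. For $w\in\mathbb R^N$, define
$$\psi_a(w)=e^{\lambda a\cdot w-L/2},\qquad W(w)=\mathbb E_a\psi_a(w),\qquad T(w)=\mathbb E_a[a\,\psi_a(w)].$$
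The vector $T(w)/W(w)$ lies in the convex hull of $\pm\mathcal A$.

**Step 1: $T(w)$ is close to $\tau w$.** Let $w$ be standard Gaussian. The Gaussian moment generating function gives
$$\mathbb E_w\psi_a=1,\qquad \mathbb E_w[w\psi_a]=\lambda a,\qquad \mathbb E_w[\psi_a\psi_{a'}]=e^{\lambda^2Z}.$$
Hence $\mathbb EW=1$ and $\mathbb E[T\cdot w]=\lambda s=\tau N$. By symmetry of $Z$,
$$\mathbb E\|T\|_2^2=\mathbb E[Z\sinh(\lambda^2Z)]\le\lambda^2\,\mathbb E\big[Z^2e^{\lambda^2|Z|}\big].$$
Split the last expectation according to whether $|Z|\le\eta s/L$. Since $|Z|\le s$ always, (4) gives
$$\mathbb E\|T\|_2^2\le\frac{\lambda^2s^2}{N}\big(e^\eta(1+\eta)+\eta\big)\le(1+4\eta)\tau^2N.$$
Expanding the square, we obtain
$$\mathbb E\|T-\tau w\|_2^2\le4\eta\tau^2N. \tag{5}$$

**Step 2: many sign patterns are nearly realized.** Let $\theta=10^{-3}$. Call a coordinate $i$ *bad* if $\operatorname{sgn}(w_i)T_i<\theta\tau$. A bad coordinate has $|w_i|\le2\theta$ or $|T_i-\tau w_i|>\theta\tau$. By (5), the expected number of bad coordinates is at most
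$$(2\theta+4\eta/\theta^2)N=0.0024N.$$
By Markov's inequality, with probability at least $1/2$ we have both $W\le4$ and at most $N/100$ bad coordinates. This event meets at least $2^{N-1}$ open orthants.

Thus, for at least $2^{N-1}$ sign vectors $\sigma$, there are $t^\sigma\in\operatorname{conv}(\pm\mathcal A)$ and $B_\sigma\subseteq[N]$ with $|B_\sigma|\le N/100$ and
$$\sigma_it^\sigma_i\ge\theta\tau/4\qquad\text{for all }i\notin B_\sigma. \tag{6}$$

**Step 3: all patterns on a subset.** By (12), there are at most $2^{0.081N}$ possible sets $B_\sigma$. So one set $B$ is shared by at least $2^{0.919N-1}$ sign vectors. Their restrictions to $[N]\setminus B$ take at least $2^{0.909N-1}$ distinct values. For $N\ge20$,
$$2^{0.909N-1}>2^{0.812N}\ge\sum_{i\le N/4}\binom Ni .$$
By Theorem 13, these vectors realize every sign pattern on some $I\subseteq[N]\setminus B$ with $|I|\ge N/4$.

Given $\alpha$ supported on $I$, choose one of them with $\sigma_i\alpha_i=|\alpha_i|$ on $I$. By (6),
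$$\max_{a\in\mathcal A}|a\cdot\alpha|\ge t^\sigma\cdot\alpha\ge\frac{\tau}{4000}\|\alpha\|_1.\qquad\blacksquare$$

### A.2 Proof of Lemma 6

**The test vectors.** Start from the indicator of $[0,2^{-m})$. For $i=1,\dots,m$, apply the difference operator $F\mapsto F-F(\cdot-2^{-i})$. The resulting function $\phi$ vanishes outside $[0,1)$. It equals $1$ or $-1$ on each of the $2^m$ half-open dyadic subintervals of length $2^{-m}$. As an $m$-fold difference, it is orthogonal to all polynomials of degree less than $m$.

Choose $\xi\in[0,A)^{m-1}$ and $t\in[0,K)$ uniformly and independently, and set
$$a(v,y)=\sum_{j\in\mathbb Z}\phi(y-\xi\cdot v-t+jK),\qquad (v,y)\in G.$$
Each column has exactly one nonzero entry, which is $\pm1$. Hence $a$ takes finitely many values and $\|a\|_2^2=s$.

Only $j=0,\dots,m$ can contribute to the sum. After a slight shift of the endpoints of the half-open intervals, $a$ is therefore a signed sum of at most $(m+1)2^m$ indicators of thin slabs.

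It suffices to verify (4) with $N=sK$, which is at least $20$ for large $C_m$. Lemma 5 then gives the claim with $c_m^{-1}=4000(m+1)2^m$.

**The second moment.** Let $\Sigma=\mathbb E[aa^\top]$, so that $\mathbb EZ^2=\|\Sigma\|_F^2$. Put
$$\Phi(z)=\int\phi(z+z')\phi(z')\,dz'.$$
This function vanishes for $|z|\ge1$, satisfies $|\Phi|\le1$, and is orthogonal to polynomials of degree less than $m$. Averaging over $t$ gives
$$K\,\Sigma_{(v,y),(v',y')}=\sum_{\substack{l\in\mathbb Z\\ l\equiv y-y'\ (\mathrm{mod}\ K)}}F_{v-v'}(l),\qquad\text{where } F_\delta(l)=\mathbb E_\xi\Phi(l-\xi\cdot\delta). \tag{7}$$

Let $\Phi_0=\Phi$. For $1\le j\le m-1$, let
$$\Phi_j(z)=\int_{-\infty}^z\frac{(z-z')^{j-1}}{(j-1)!}\Phi(z')\,dz'$$
be its $j$-fold antiderivative. By the orthogonality, each $\Phi_j$ vanishes for $|z|\ge1$. Also $|\Phi_j(0)|\le1$. Thus $\sum_{l\in\mathbb Z}|\Phi_j(l)|\le1$.

Let $\delta\in\mathbb Z^{m-1}$ have support $J$. Integrating over $\xi_i$ for each $i\in J$ yields
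$$F_\delta(l)=\Big(\prod_{i\in J}\frac1{A\delta_i}\Big)\sum_{J'\subseteq J}(-1)^{|J'|}\,\Phi_{|J|}\Big(l-A\sum_{i\in J'}\delta_i\Big).$$
All the shifts are integers, so
$$\sum_{l\in\mathbb Z}|F_\delta(l)|\le\prod_{i\in J}\frac2{A|\delta_i|}.$$
By (7), each row of $K\Sigma$ has squared Euclidean norm at most
$$\sum_{\delta\in\mathbb Z^{m-1}}\ \prod_{i:\,\delta_i\ne0}\frac4{A^2\delta_i^2}=\Big(1+\frac{4\pi^2}{3A^2}\Big)^{m-1}.$$
This is at most $1+\eta$ for large $C_m$. Hence $\mathbb EZ^2\le(1+\eta)N/K^2=(1+\eta)s^2/N$.

**The tail.** Let $(\xi',t')$ define $a'$, and put $\zeta=\xi-\xi'$. Column $v$ contributes at most $1$ to $|Z|$, and it contributes only if
$$\zeta\cdot v+t-t'\in(-1,1)+K\mathbb Z. \tag{8}$$
Choose $i$ with $|\zeta_i|=\|\zeta\|_\infty$, and fix all coordinates of $v$ except $v_i$. The left side of (8) then runs through a progression with step $|\zeta_i|$ and total length less than $K$. It meets at most two of the intervals in (8), each in at most $1+2/|\zeta_i|$ terms. Therefore
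$$|Z|\le\frac sq\Big(2+\frac4{\|\zeta\|_\infty}\Big).$$

Take $C_m\ge4/\eta$ and put $\Lambda=8L/\eta$. If $|Z|>\eta s/L$, the last inequality forces $\|\zeta\|_\infty<\Lambda/q$. In that case (8) also forces $t-t'$ to lie within $m\Lambda$ of $K\mathbb Z$. These two events are independent, and $K^m=A^{m-1}N$. Hence
$$\Pr\Big[|Z|>\frac{\eta s}L\Big]\le\Big(\frac{2\Lambda}K\Big)^{m-1}\frac{2m\Lambda}K=\frac{m(16L/\eta)^m}{A^{m-1}N}.$$
We have $L^me^L\le e^{(m+1)L}\le e^{3(m-1)L}$ and $A\ge C_me^{3L}$. So this probability is at most $\eta e^{-L}/N$ for large $C_m$. $\blacksquare$

### A.3 Proof of Theorem 7

**Parameters.** Let $\kappa>0$ be a small constant depending on $m$, chosen before $\varepsilon_m$. Put
$$B=b\,\varepsilon^{2/(m-1)}\ge1,\qquad L=1+\tfrac14\ln B,\qquad Q=(\kappa L/\varepsilon^2)^{1/(m-1)}.$$

Suppose first that $Q<2C_mL$. Then $\varepsilon^{-2}=O_m((1+\ln b)^{m-2})$. For $m=2$, this is impossible if $\varepsilon_2$ is small. For $m>2$ and small $\varepsilon_m$, the value of $b$ is so large that $\varepsilon^{-2}\le\sqrt b$. The case $m=2$ of the theorem then gives a set of size $\Omega(rb\log b/\varepsilon^2)$, and we pad its points and queries with zero coordinates.

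We may therefore assume $Q\ge2C_mL$. Let $q=\lfloor Q\rfloor$ and $A=\lceil4b/q\rceil$. Then $q\ge Q/2\ge C_mL$. Since $B=e^{4L-4}$ and $L\le e^{L-1}$,
$$\frac{4b}q\ge\kappa^{-1/(m-1)}\frac BL\ge\kappa^{-1/(m-1)}e^{3L-3}\ge C_me^{3L}$$
for small $\kappa$. Thus Lemma 6 applies, with
$$4b\le K\le8b,\qquad 2^{1-m}\kappa L/\varepsilon^2\le s\le\kappa L/\varepsilon^2.$$
Its set $I$ satisfies $|I|\ge sb=\Omega_m(\Psi_m(b,\varepsilon))$. If $\kappa\le(c_m/1600)^2$, then for every $\alpha\in\mathbb R^I$ some thin slab $S$ has
$$|\alpha(S)|\ge200\,\varepsilon\|\alpha\|_1/b. \tag{9}$$

**Lifting.** Let $\nu(v,y)\in\mathbb R^D$ list the monomials of degree at most two in $(v,y)$. For each of the finitely many thin slabs $S$, fix defining parameters $(\xi,\beta)$. Let $x_S$ be the coefficient vector of the polynomial
$$2^{-2m-2}-(y-\xi\cdot v-\beta)^2.$$
Then $\nu(v,y)\cdot x_S$ is positive on $S$ and negative on $G\setminus S$.

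Split $\mathbb R^{rD}$ into $r$ blocks of $D$ coordinates. Let $P$ consist of one copy of $\nu(I)$ in each block, so that $n=r|I|$. Let $X$ consist of all vectors $(x_{S_1},\dots,x_{S_r})$.

**(a)** We have $|H_x|\le rs\le n/b$. Choosing the empty slab in every block gives $x_0$.

**(b)** In each block, choose a slab that satisfies (9) for the restriction of $\alpha$ to that block. Group the blocks by the sign of $\alpha(S_j)$. Keep the group with the larger absolute sum, and use the empty slab in the other blocks. This loses at most a factor $2$.

**(c)** The coefficient of $y^2$ in each $x_S$ is $-1$. Let $e$ be minus the corresponding coordinate vector of the first block. On $P$, the $r$ coordinates of the constant monomials sum to $1$. This equation defines a hyperplane parallel to $e$. $\blacksquare$

### A.4 Proof of Theorem 8

Apply Theorem 7 with $r=\lfloor(d+1)/D\rfloor=\Omega_m(d)$. By (c), we may regard $P$ as a subset of $\mathbb R^d$, with each $H_x$ cut out by an affine halfspace.

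Let $u$ be a $(b,\varepsilon)$-approximation, and put $\alpha=\mathbf 1-u$. By (a), $|\alpha(H_x)|\le2\varepsilon n/b$ for all $x\in X$. By (b), $\|\alpha\|_1\le n/50$. Each omitted point contributes $1$ to this norm, so $u$ has size at least $49n/50$.

For the last claim, take $m=2$, note that $b\varepsilon^2\ge b^{2\gamma}$, and use Theorem 4 for the upper bound. $\blacksquare$

## Appendix B. Proofs for Kernels

### B.1 Proof of Lemma 9

Let $n=|P|$. For $x=0$ all costs are equal, and the claim follows from a halfspace that contains $P$.

Otherwise, put $z=\|x\|$ and $U=M+g(z)/k$. By (2), every point of the unit ball has cost at least $U/b$. The total cost $C$ is therefore at least $nU/(2b)$.

Each set $H_\theta=\{p\in P:\operatorname{cost}(p,x)>\theta\}$ is cut out by a halfspace. Hence
$$\Big|\sum_p(1-u_p)\operatorname{cost}(p,x)\Big|\le\int_0^U\big||H_\theta|-u(H_\theta)\big|\,d\theta\le\frac\varepsilon3\Big(C+\frac{nU}b\Big)\le\varepsilon C.\qquad\blacksquare$$

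### B.2 Proof of Theorem 10

Take $P$, $X$ and $e$ from Theorem 7 with $r=\lfloor d/D\rfloor$, and let $n=|P|$. Choose $z>0$ at which the fraction in (2) is at least $b/2$. Put
$$\ell=f(-z)+g(z)/k,\qquad \ell_0=\inf f+g(z)/k,\qquad \Delta=M-\inf f.$$
Then $\ell_0\le\ell$, and
$$\Delta\ge M-f(-z)\ge(b/2-1)\ell\ge b\ell/4.$$

**The input.** Let $U_\rho$ be the symmetric linear map that fixes $e$ and multiplies $e^\perp$ by $\rho>0$. For $x\in X$ and $p\in P$, put
$$\hat x=z\,\frac{U_\rho x}{\|U_\rho x\|},\qquad \hat p=R\,U_\rho^{-1}p.$$
The input consists of the $n$ points $\hat p$ and $n$ copies of $-e$. It is median-normalized.

As $\rho\to0$, the product $-e\cdot\hat x$ tends to $-z$ from above. By right-continuity, $\operatorname{cost}(-e,\hat x)\to\ell$. For fixed $\rho$ and $R\to\infty$, the product $\hat p\cdot\hat x$ tends to $+\infty$ if $p\in H_x$, and to $-\infty$ otherwise.

Choose $\rho$ and then $R$ so that, for all $x\in X$, every cost is within $\varepsilon\Delta/(2b)$ of its *ideal value*
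$$c^*(-e,x)=\ell,\qquad c^*(\hat p,x)=\ell_0+\Delta\cdot\mathbf 1[p\in H_x].$$
By (a), the total cost of each query $\hat x$ is at most
$$2n\ell+\Delta n/b+\varepsilon\Delta n/b\le10\Delta n/b. \tag{10}$$

**Coresets.** Let $u$ be an $\varepsilon$-coreset. The query $0$ shows that its total weight is at most $4n$, so $\|\mathbf 1-u\|_1\le6n$. By (10), for every $x\in X$,
$$\Big|\sum_{p'}(1-u_{p'})\,c^*(p',x)\Big|\le\frac{10\varepsilon\Delta n}b+6n\cdot\frac{\varepsilon\Delta}{2b}=\frac{13\varepsilon\Delta n}b,$$
where $p'$ ranges over the whole input.

Put $\alpha_p=1-u_{\hat p}$. The sums for $x$ and for $x_0$ differ by exactly $\Delta\,\alpha(H_x)$. So $|\alpha(H_x)|\le26\varepsilon n/b$, and (b) gives $\|\alpha\|_1\le0.26n$. Hence $u$ has size at least $0.74n$.

**Data structures.** For $J\subseteq P$, form an input from $\{\hat p:p\in J\}$ and the $n$ copies of $-e$. It is median-normalized and satisfies (10).

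Suppose that $J$ and $J'$ produce the same data structure. Their total costs at each $\hat x$ differ by at most $20\varepsilon\Delta n/b$. Their ideal totals therefore differ by at most $21\varepsilon\Delta n/b$. Subtracting the query $x_0$ as before, we get $|\alpha(H_x)|\le42\varepsilon n/b$ for $\alpha=\mathbf 1_J-\mathbf 1_{J'}$. By (b), $|J\triangle J'|\le0.42n$.

By (12), one state of the data structure serves at most $2^{0.99n}$ of the $2^n$ inputs. So $\Omega(n)$ bits are needed.

The last claim of the theorem follows from the case $m=2$, Theorem 4 and Lemma 9. $\blacksquare$

### B.3 Proof of Theorem 12

Both functions satisfy $e^{-z}/2\le f(-z)\le e^{-z}$ for $z\ge0$, and the sigmoid has $M=1$.

Taking $z=\ln k$ in (2) gives $b\ge Mk/(1+\ln^2k)$. For $z\le\frac12\ln k$, the fraction in (2) is at most $M/f(-z)\le2M\sqrt k$. For larger $z$, it is at most $1+Mk/z^2\le1+4Mk/\ln^2k$. Thus $b=\Theta(Mk/\log^2k)$.

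In the stated range, $b\varepsilon^2\ge1$, and both $\ln(2+b\varepsilon^2)$ and $\ln b$ are $\Theta_\gamma(\log(Mk))$. Theorem 10 with $m=2$ gives the lower bounds. Theorem 4 and Lemma 9 give the upper bounds. $\blacksquare$

## Appendix C. Proof of Theorem 11

**One reduction step.** Let $\mu$ be a probability measure on $\mathbb R^5$ whose support has $N\ge64$ points. We construct a probability measure $\mu'$ on at most $7N/8$ of these points such that, for all halfspaces $H$,
$$|\mu'(H)-\mu(H)|\le E(N)\Big(\mu(H)+\frac1b\Big),\qquad E(N)=C\sqrt{\frac bN\ln\Big(1+\big(b^2/N\big)^{1/5}\Big)}. \tag{11}$$
Here $C$ is an absolute constant.

Call a point *light* if its mass is at most $2/N$. At least $N/2$ points are light. Let $v_H$ be the vector with entries $\mu(p)\mathbf 1[p\in H]$, indexed by the light points. Then
$$\|v_H-v_{H'}\|_2^2\le2\mu(H\triangle H')/N.$$

Consider the scales $\rho_i=2^i/b<2$ for $i\ge0$. Put $\mathcal F_{i0}=\{\emptyset\}$. For $j\ge1$, let $\mathcal F_{ij}$ be a maximal family of halfspaces of mass at most $\rho_i$ whose pairwise symmetric differences have mass greater than $\rho_i2^{-j}$. Stop at a level $j$ at which every trace of mass at most $\rho_i$ on the support is represented. By Theorem 14,
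$$|\mathcal F_{ij}|=O(b^24^{-i}32^j).$$
Link each $H\in\mathcal F_{ij}$, $j\ge1$, to a nearest $H'\in\mathcal F_{i,j-1}$. The link vector $v_H-v_{H'}$ has norm at most $2\sqrt{\rho_i2^{-j}/N}$.

For a large constant $C'$, put $\theta_j=C'b^232^j/N$. Give the links at level $j$ the parameter $\lambda_j=\sqrt{32\max\{0,\ln\theta_j\}}$. Then
$$\sum_{i}\sum_{j\ge1}|\mathcal F_{ij}|e^{-\lambda_j^2/16}\le O(N/C')\sum_j\min\{\theta_j,\theta_j^{-1}\}\le N/64.$$
Add the vector of all light masses, with parameter $0$. Since $N/64+1\le N/32$, Theorem 15 gives a vector $\chi$ on the light points.

After changing its sign if necessary, $\chi$ has at least $N/8$ entries equal to $-1$. Extend it by zero, and let $\mu'=(1+\chi)\mu$. This is a probability measure on at most $7N/8$ points.

Given $H$, take the least $i$ with $\mu(H)\le\rho_i$, and follow the links from $H$ down to $\emptyset$. This gives
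$$|\mu'(H)-\mu(H)|\le2\sqrt{\rho_i/N}\,\sum_{j\ge1}2^{-j/2}\lambda_j.$$
If $N\le b^2$, the sum is $O(\sqrt{1+\ln(b^2/N)})$. If $N>b^2$, its terms vanish until $32^j$ is of order $N/b^2$, and the sum is $O((b^2/N)^{1/10})$. Finally,
$$\sqrt{\rho_i}\le\rho_i\sqrt b\le2\sqrt b\,(\mu(H)+1/b).$$
This proves (11).

**Iteration.** Start with the uniform measure on $P$, and repeat the step while the support has more than $N_0\ge64$ points. The function $\sqrt N\,E(N)$ is decreasing, so the errors sum to at most
$$E(N_0)\sum_{i\ge0}(7/8)^{i/2}\le16E(N_0).$$
Each step multiplies $\mu(H)+1/b$ by a factor within $1\pm E(N)$. Hence, if $E(N_0)\le\varepsilon/32$, the final measure multiplied by $|P|$ is a $(b,\varepsilon)$-approximation.

For a large constant $C''$, both
$$N_0=C''b\,\varepsilon^{-2}\ln(2+b\varepsilon^2)\qquad\text{and}\qquad N_0=C''b^{7/6}\varepsilon^{-5/3}$$
satisfy this condition. For the first, use $b^2/N_0\le b\varepsilon^2$. For the second, use $E(N)^2\le C^2b^{7/5}N^{-6/5}$. This proves the upper bound, and Lemma 9 transfers it to kernels.

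**Lower bounds.** For halfspaces, apply Theorem 8 with $m=2$.

For kernels, take $f(t)=1+(b-1)\mathbf 1[t\ge1]$ and $g\equiv0$. This kernel has ratio $b$. Apply Theorem 7 with $m=2$ and $r=1$. By (c), moving far in the direction $-e$ inside the five-dimensional hyperplane gives a point $o$ with $o\cdot x<0$ for all $x\in X$. Identify the hyperplane with $\mathbb R^5$, with origin $o$. Then
$$H_x=\{p\in P:(p-o)\cdot x/|o\cdot x|\ge1\},$$
so some query assigns the costs $1+(b-1)\mathbf 1[p\in H_x]$.

Let $u$ be an $\varepsilon$-coreset, and put $\alpha=\mathbf 1-u$. Comparing this query with the query $0$ gives
$$|\alpha(H_x)|\le\varepsilon\Big(\frac{2n}{b-1}+\frac nb\Big)\le\frac{5\varepsilon n}b.$$
By (b), $u$ omits at most $n/20$ points. Since $g\equiv0$, scaling the input into the unit ball changes nothing. $\blacksquare$

## Appendix D. Known Results

We use the standard estimate
$$\sum_{i\le\theta N}\binom Ni\le2^{h(\theta)N}\qquad(0<\theta\le1/2), \tag{12}$$
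where $h$ is the binary entropy. The values we need are $h(0.01)<0.081$, $h(0.25)<0.812$ and $h(0.42)<0.99$.

**Theorem 13 (Sauer–Shelah).** *A family of more than $\sum_{i\le j}\binom Ni$ sign vectors on a common set of at most $N$ coordinates realizes all sign patterns on some set of more than $j$ coordinates.*

**Theorem 14 (shallow packing; [11, Corollary 4.1]).** *Let $\mu$ be a finitely supported probability measure on $\mathbb R^5$, and let $0<\delta\le\rho\le2$. A family of halfspaces of mass at most $\rho$, whose pairwise symmetric differences have mass greater than $\delta$, has $O(\rho^3/\delta^5)$ members.*

The cited statement is for uniform measures. The weighted form follows by approximating the masses by rationals and replacing each point by a small cluster.

**Theorem 15 (partial coloring; [22]).** *Let $v_1,\dots,v_J\in\mathbb R^N$ and $\lambda_1,\dots,\lambda_J\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le N/16$. Then some $\chi\in[-1,1]^N$ has at least $N/2$ entries in $\{-1,1\}$ and satisfies $|\chi\cdot v_j|\le\lambda_j\|v_j\|_2$ for all $j$.*

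In [22] these entries are arbitrarily close to $\pm1$. The form above follows by compactness.
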